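# Convergence of Interleaved Q-Learning by Running-Maximum Normalisation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of He and Guo's theorem that interleaved Q-learning converges to the optimal action values with probability one. Rewards need only have finite variance, learning rates may be random, and any coupling rate is allowed. We divide the errors by their running maximum and prove one inequality for a scalar averaging recursion. Boundedness and convergence then follow together, with the martingale convergence theorem as the only probabilistic result cited. We also derive He and Guo's ordering of the biases of the double, coupled and maximum estimators from a single identity, and show by example which conventions that ordering needs.

## KEYWORDS

Interleaved Q-Learning; Double Q-Learning; Almost Sure Convergence; Coupled Estimator; Estimation Bias

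## 1 INTRODUCTION

A reinforcement learning agent must repeatedly estimate the largest of several expected values from noisy data. Q-learning [12] uses the maximum estimator (ME), which errs upwards. Double Q-learning [10] uses the double estimator (DE), which errs downwards. He and Guo [3] connect the two with a coupled estimator (CE), whose selection and evaluation samples overlap, and with its on-line counterpart, interleaved Q-learning.

The main theorem about this algorithm [3, Theorem 4.3] says that both of its tables converge to the optimal action values with probability one (w.p.1). Following van Hasselt [10], its proof invokes a stochastic approximation lemma [8] twice, once for the difference of the tables and once for their error. Most of the work lies inside that lemma. The standard argument for such lemmas [5, 9] has three stages: auxiliary noise averages are shown to vanish, the iterates are shown to be bounded, and an induction traps them in smaller and smaller boxes.

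This paper measures every error relative to the largest error seen so far. The relative errors are bounded by construction, and their upper limits $d$ (between the tables) and $e$ (from the optimum) satisfy

$$d\le\gamma d,\qquad e\le\gamma(e+d),$$

where $\gamma<1$ is the discount factor. Hence $e=0$. A sequence that is negligible against its own running maximum tends to zero, and the theorem follows.

The contributions are: (1) a complete proof of the convergence theorem with no separate boundedness argument and no induction over boxes (Section 3, which can be read on its own); (2) as a by-product, a short proof of the lemma that the earlier proofs cite; (3) a short proof of the bias ordering [3, Theorem 3.2] under the conventions of its original derivation (Section 2), with counterexamples to two broader readings (Section 4).

## 2 COUPLED ESTIMATOR

This section defines the three estimators and compares their expectations.

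### 2.1 Notations and Problem Formulation

Let $X_1,\dots,X_N$ be random variables with finite means $\mu_i$. The sample set $S$ consists of finitely many mutually independent draws of these variables. For $T\subseteq S$, let $|T|_i$ be the number of draws of $X_i$ in $T$, and let $\hat\mu_i(T)$ be their average. Subsets are chosen without looking at the values, and each subset we average over contains a draw of every variable.

Write $S=S_1\cup S_2$, with overlap allowed. Let $J=\arg\max_i\hat\mu_i(S_1)$, with ties broken in a fixed order. Then

$$\hat\mu_*^{\rm ME}=\max_i\hat\mu_i(S),\qquad \hat\mu_*^{\rm CE}=\hat\mu_J(S_2).$$

DE evaluates $J$ on draws independent of $S_1$, such as $S\setminus S_1$, so that $\mathbb E\,\hat\mu_*^{\rm DE}=\mathbb E\,\mu_J$. The biases of ME and DE are analysed in [11].

Two conventions are taken from the derivation in [3]. The $\hat\mu_i$ are sample averages, which that derivation splits linearly over subsets. DE and CE select the index in the same way, since it uses the same selection probabilities for both.

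### 2.2 CE's Bias

**Lemma 2.1.** *There are numbers $g_i\ge0$ such that, for every $T\subseteq S$,*

$$\mathbb E\,\hat\mu_J(T)=\mathbb E\,\mu_J+\sum_i g_i\,\frac{|T\cap S_1|_i}{|T|_i}.\tag{1}$$

*Proof.* For a draw $Y$ of $X_i$, consider $\mathbb E[\mathbf 1_{\{J=i\}}(Y-\mu_i)]$. If $Y$ is outside $S_1$, this is zero by independence. By symmetry it takes a common value $g_i$ for all such $Y$ in $S_1$. With the other draws fixed, $\mathbf 1_{\{J=i\}}$ is a nondecreasing function $\varphi(Y)$, and Chebyshev's association argument gives

$$\mathbb E[\varphi(Y)(Y-\mu_i)]=\mathbb E[(\varphi(Y)-\varphi(\mu_i))(Y-\mu_i)]\ge0 .$$

Thus $g_i\ge0$. Average over the draws of $X_i$ in $T$ and sum over $i$. □

**Theorem 2.2** ([3, Theorem 3.2]). *In the setting of Section 2.1, $\mathbb E\,\hat\mu_*^{\rm DE}\le\mathbb E\,\hat\mu_*^{\rm CE}\le\mathbb E\,\hat\mu_*^{\rm ME}$.*

*Proof.* Eq. 1 with $T=S_2$ gives the first inequality. Enlarging $S_2$ to $S$ adds only draws from $S_1$, so no fraction in Eq. 1 decreases. Hence $\mathbb E\,\hat\mu_J(S_2)\le\mathbb E\,\hat\mu_J(S)\le\mathbb E\max_i\hat\mu_i(S)$. □

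## 3 INTERLEAVED Q-LEARNING

This section recalls the setting and the earlier proofs, specifies the algorithm, and proves the main theorem.

### 3.1 Backgrounds

Consider a Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$ and discount factor $\gamma$. A pair $x=(s,a)$ produces a random reward $R(x)$ and a next state with law $P(\cdot\mid x)$. Write $Pv(x)=\sum_{s'}P(s'\mid x)v(s')$, and let $\|\cdot\|$ be the maximum norm. The optimal action values satisfy the Bellman equation

$$Q^*(x)=\mathbb E R(x)+\gamma PV^*(x),\qquad V^*(s)=\max_aQ^*(s,a).\tag{2}$$

Watkins and Dayan [12] prove convergence of Q-learning through an auxiliary action-replay MDP. Regehr and Ayoub [7] give an elementary account of that proof for deterministic rewards. The three-stage argument is due to Tsitsiklis [9] and is presented by Light [5]. The survey [1] controls the noise through martingale tails, for a process assumed to be bounded. Chandak [2] obtains finite-time bounds by subtracting an averaged noise sequence from the iterates. For two tables, finite-time bounds are known under bounded rewards and particular learning rates [6, 14].

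Three ideas below are borrowed. Tracking the difference of the tables, with the comparisons in Lemma 3.1, comes from van Hasselt [10]. Dividing the noise by a version of the running maximum comes from Tsitsiklis's boundedness proof [9]. Cancelling noise by adding the tail of its series is the perturbed-state device of stochastic approximation [4]. What this paper adds is to keep the normalisation to the very end, in the form of Lemma 3.2, so that one inequality does the work of all three stages. We know of no earlier proof arranged in this way.

### 3.2 The Partially Coupled Training Process

The algorithm keeps two tables $Q^A_t,Q^B_t$ with arbitrary initial values. (If these are random, condition on them.) Let $a^i_t(s)$ be any maximiser of $Q^i_t(s,\cdot)$, and put

$$u^A_t(s)=Q^B_t\big(s,a^A_t(s)\big),\qquad u^B_t(s)=Q^A_t\big(s,a^B_t(s)\big).$$

He and Guo give two choices of target, and we treat both:

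- *interleaved* targets $v^A_t=v^B_t=(u^A_t+u^B_t)/2$, used in their Algorithm 1;
- *plain* targets $v^A_t=u^A_t$ and $v^B_t=u^B_t$, used in their Eqs. 18–19 and in their proof.

At time $t$ the agent executes a pair $x_t$ and observes a reward $r_t$ and a next state $s'_t$. It updates only $Q^A$, only $Q^B$, or both, with probabilities $(1-\eta_t)/2$, $(1-\eta_t)/2$ and $\eta_t$.¹ Let $I^i_t$ indicate that table $i$ is updated. Then

$$Q^i_{t+1}(x)=Q^i_t(x)+\alpha_t(x)\,I^i_t\,\big(r_t+\gamma v^i_t(s'_t)-Q^i_t(x)\big),\qquad i\in\{A,B\},\tag{3}$$

where, as usual, $\alpha_t(x)=0$ for $x\ne x_t$.

Let $\mathcal F_t$ be the history up to and including the choice of $x_t$, $\alpha_t$, $\eta_t\in[0,1]$ and the maximisers. Write $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$. Given $\mathcal F_t$, the pair $(r_t,s'_t)$ follows the law of the MDP at $x_t$, and $(I^A_t,I^B_t)$ is drawn independently of it. Algorithm 1 of [3] has constant $\eta_t$. Plain targets with $\eta_t=0$ give double Q-learning.

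¹ These are the probabilities stated in Section 4.2 and Eqs. 25–27 of [3]. The pseudocode there samples from $(0,0.5)$, which makes one branch unreachable. We read this as a misprint for $(0,1)$.

### 3.3 Convergence Proof

Put

$$\Delta_t=\max_{i\in\{A,B\}}\|Q^i_t-Q^*\|,\qquad D_t=\|Q^A_t-Q^B_t\|.$$

We need two lemmas. The first is deterministic.

**Lemma 3.1.** *For either choice of target, $\|v^A_t-v^B_t\|\le D_t$ and $\|v^i_t-V^*\|\le\Delta_t+D_t$.*

*Proof.* Fix $s$ and $t$, and omit them. Since $a^B$ maximises $Q^B$,

$$u^A-u^B=Q^B(a^A)-Q^A(a^B)\le Q^B(a^B)-Q^A(a^B)\le D .$$

Also $u^A$ is within $D$ of $Q^A(a^A)=\max_aQ^A(a)$, which is within $\Delta$ of $V^*$. Exchanging $A$ and $B$ completes the plain case. Averaging the two targets preserves both bounds. □

The second lemma uses the martingale convergence theorem in the following form [13, Section 12.13]. *If each $w_t$ is square-integrable and $\mathcal F_{t+1}$-measurable, $\mathbb E_tw_t=0$, and $\sum_t\mathbb E_tw_t^2<\infty$ w.p.1, then $\sum_tw_t$ converges w.p.1.*

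**Lemma 3.2.** *Let $y_t,h_t,\beta_t,M_t$ be real and $\mathcal F_t$-measurable. Assume that, w.p.1, $0<M_t\le M_{t+1}$, $\beta_t\in[0,1]$, $\sum_t\beta_t=\infty$ and $\sum_t\beta_t^2<\infty$. Suppose that, for a constant $C$,*

$$y_{t+1}=(1-\beta_t)y_t+\beta_th_t+\xi_t,\qquad\mathbb E_t\xi_t=0,\qquad\mathbb E_t\xi_t^2\le C\beta_t^2M_t^2 .$$

*Then, w.p.1,*

$$\limsup_t\frac{|y_t|}{M_t}\le\limsup_t\frac{|h_t|}{M_t}.$$

*Proof.* The martingale convergence theorem applies to $w_t=\xi_t/M_t$, since $\mathbb E_tw_t^2\le C\beta_t^2\le C$. So w.p.1 the tails $\rho_t=\sum_{k\ge t}w_k$ exist and tend to zero. Fix a sample path on which this and the hypotheses hold, and put $z_t=y_t/M_t+\rho_t$. Because $w_t+\rho_{t+1}=\rho_t$,

$$\frac{y_{t+1}}{M_t}+\rho_{t+1}=(1-\beta_t)z_t+\beta_t\Big(\frac{h_t}{M_t}+\rho_t\Big).$$

Because $M_{t+1}\ge M_t$, we have $y_{t+1}/M_{t+1}\le\max\{0,\,y_{t+1}/M_t\}$. Therefore

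$$z_{t+1}\le\max\Big\{\rho_{t+1},\ (1-\beta_t)z_t+\beta_t\Big(\frac{h_t}{M_t}+\rho_t\Big)\Big\}.$$

Take any real $c>\limsup_t|h_t|/M_t$; if there is none, there is nothing to prove. For all large $t$, both $\rho_{t+1}$ and $h_t/M_t+\rho_t$ are at most $c$, and hence

$$(z_{t+1}-c)^+\le(1-\beta_t)(z_t-c)^+ .$$

Since $\sum_t\beta_t=\infty$, it follows that $(z_t-c)^+\to0$. Thus $\limsup_ty_t/M_t\le c$. The same argument applies to $-y_t$. □

**Theorem 3.3** ([3, Theorem 4.3]). *Assume that: 1) the MDP is finite; 2) $\gamma\in[0,1)$; 3) $\operatorname{Var}R(x)<\infty$ for every $x$; 4) for every $x$, w.p.1, $\alpha_t(x)\in[0,1]$, $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$. Then, for either choice of target, $Q^A_t\to Q^*$ and $Q^B_t\to Q^*$ w.p.1.*

*Proof.* Define

$$M_t=\max\{1,\Delta_0,\dots,\Delta_t\},\qquad e=\limsup_t\frac{\Delta_t}{M_t}\le1,\qquad d=\limsup_t\frac{D_t}{M_t}\le2 .$$

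Fix $x$ and put $\beta_t=\alpha_t(x)(1+\eta_t)/2$. This lies between $\alpha_t(x)/2$ and $\alpha_t(x)$, so it meets the conditions of Lemma 3.2. For both tables, $\mathbb E_tI^i_t=(1+\eta_t)/2$. With $\xi^i_t=Q^i_{t+1}(x)-\mathbb E_tQ^i_{t+1}(x)$, Eqs. 2 and 3 therefore give

$$Q^i_{t+1}(x)-Q^*(x)=(1-\beta_t)\big(Q^i_t(x)-Q^*(x)\big)+\beta_t\,\gamma P(v^i_t-V^*)(x)+\xi^i_t.\tag{4}$$

Every table entry, and hence every value of $v^i_t$, has absolute value at most $\|Q^*\|+M_t$. Since $M_t\ge1$,

$$|Q^i_{t+1}(x)-Q^i_t(x)|\le2\beta_tM_t\big(|r_t|+2\|Q^*\|+2\big).$$

A variance is at most a second moment, so $\mathbb E_t(\xi^i_t)^2\le C\beta_t^2M_t^2$, where $C=4\max_{x'}\mathbb E\big[(|R(x')|+2\|Q^*\|+2)^2\big]<\infty$.

Apply Lemma 3.2 to Eq. 4, for $i=A$ and $i=B$. By Lemma 3.1, $|h_t|\le\gamma(\Delta_t+D_t)$. Maximising over the finitely many $i$ and $x$ gives, w.p.1,

$$e\le\gamma(e+d).$$

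Next apply Lemma 3.2 to the difference of the two instances of Eq. 4, with constant $4C$. Here $y_t=Q^A_t(x)-Q^B_t(x)$ and $|h_t|=\gamma|P(v^A_t-v^B_t)(x)|\le\gamma D_t$. Maximising over $x$ gives, w.p.1,

$$d\le\gamma d.$$

As $d$ and $e$ are finite and $\gamma<1$, we get $d=0$ and then $e=0$. In particular $\Delta_t<M_t$ for all large $t$. Since $M_t=\max\{M_{t-1},\Delta_t\}$, the sequence $M_t$ is eventually constant. So $\Delta_t/M_t\to0$ means that $\Delta_t\to0$. □

The statement in [3] also assumes infinitely many visits to each pair and infinitely many updates of each table. Condition 4 makes these assumptions unnecessary.

**Insights on the normalisation:** the same argument proves the lemma of [8] that appears as Lemma 4.2 in [3]. That lemma concerns a finite-dimensional adapted process

$$Z_{t+1}(x)=(1-\alpha_t(x))Z_t(x)+\alpha_t(x)G_t(x)$$

with learning rates as in condition 4. It assumes $\|\mathbb E_tG_t\|\le\kappa\|Z_t\|+c_t$, where $\kappa\in[0,1)$ and $c_t\to0$ w.p.1, and, for a constant $K$,

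$$\operatorname{Var}(G_t(x)\mid\mathcal F_t)\le K(1+\|Z_t\|)^2.\tag{5}$$

Take $M_t=\max\{1,\|Z_0\|,\dots,\|Z_t\|\}$ and $C=4K$. By Lemma 3.2, $L=\limsup_t\|Z_t\|/M_t\le1$ satisfies $L\le\kappa L$. Hence $L=0$, and $Z_t\to0$ w.p.1 as above.

## 4 ILLUSTRATIVE EXAMPLES

The first example explains why the difference of the tables is normalised by their error. The other two show that neither convention of Section 2.1 can simply be dropped. The proofs above do not depend on them.

### 4.1 The Noise in the Difference of the Tables

Take one state, one action, standard normal rewards, zero initial tables, a constant $\eta\in(0,1)$ and deterministic positive learning rates. With probability $\eta$, the first step moves both tables to $q=\alpha_0r_0$. On that event $D_1=0$, while

$$\operatorname{Var}(Q^A_2-Q^B_2\mid\mathcal F_1)=\alpha_1^2(1-\eta)\big(1+(1-\gamma)^2q^2\big).$$

Since $q$ is unbounded, no constant $K$ satisfies Eq. 5 for $Z_t=Q^A_t-Q^B_t$. Applying the lemma of [8] to the difference, as in [3], thus needs a further argument, such as a prior proof of boundedness. Lemma 3.2 needs none, because its scale $M_t$ may come from another process.

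### 4.2 The Scope of the Bias Ordering

*Different selection sets.* Let $X_2=0$. Let $X_1$ equal $5$ with probability $0.9$ and $-2$ otherwise, so that $\mu_1=4.3$. Take six draws of each variable. DE with an even split selects $X_1$ unless all three selection draws equal $-2$, so its expectation is $4.3\times0.999=4.2957$.

Let CE select on draws 1–4 and evaluate on draws 3–6. The selection sum for $X_1$ is $-1$ with probability $0.0036$, is $-8$ with probability $0.0001$, and is otherwise positive. Hence $\mathbb E\,\mu_J=4.28409$, $g_1=4.3011-4.28409=0.01701$ and $g_2=0$. Eq. 1 gives

$$\mathbb E\,\hat\mu^{\rm CE}_*=4.28409+g_1/2=4.292595<4.2957 .$$

So CE can fall below a DE that selects on a different set.

*General unbiased estimators.* Let $X_2=0$, and let $Y_1,Y_2,Y_3$ be draws of a standard normal $X_1$. Select with $U=2Y_2-Y_1$ and evaluate with $W=2Y_3-Y_2$. Both are unbiased, but $\mathbb E(W\mid U)=-2U/5$. CE then has expectation $-\tfrac25\,\mathbb E\,U^+<0$, while DE has expectation $0$.

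## 5 CONCLUSION AND FUTURE WORKS

This paper proves the convergence of interleaved Q-learning, under the original hypotheses, from two comparisons of the targets and one scalar inequality. Normalising by the running maximum removes both the separate boundedness proof and the induction over shrinking boxes.

The argument uses the fact that the two tables have the same expected learning rate. Unequal update probabilities, and coupling rates that depend on the transition just observed, are natural next cases.

## REFERENCES

[1] D. Belomestny, A. Gasnikov, E. Gladin, A. Naumov, A. Rubtsov, Y. Sapronov, D. Tiapkin, and N. Yudin. 2026. Mathematical methods of reinforcement learning. arXiv:2607.06935.

[2] S. Chandak. 2026. Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach. arXiv:2607.17595.

[3] M. He and H. Guo. 2019. Interleaved Q-learning with partially coupled training process. In *Proc. AAMAS 2019*.

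[4] H. J. Kushner and G. G. Yin. 2003. *Stochastic Approximation and Recursive Algorithms and Applications* (2nd ed.). Springer.

[5] B. Light. 2024. A course in dynamic optimization. arXiv:2408.03034.

[6] H. Na and D. Lee. 2024. Finite-time analysis of simultaneous double Q-learning. arXiv:2406.09946.

[7] M. T. Regehr and A. Ayoub. 2021. An elementary proof that Q-learning converges almost surely. arXiv:2108.02827.

[8] S. Singh, T. Jaakkola, M. L. Littman, and C. Szepesvári. 2000. Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning* 38, 287–308.

[9] J. N. Tsitsiklis. 1994. Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16, 185–202.

[10] H. van Hasselt. 2010. Double Q-learning. In *Advances in Neural Information Processing Systems* 23, 2613–2621.

[11] H. van Hasselt. 2013. Estimating the maximum expected value: An analysis of (nested) cross validation and the maximum sample average. arXiv:1302.7175.

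[12] C. J. C. H. Watkins and P. Dayan. 1992. Q-learning. *Machine Learning* 8, 279–292.

[13] D. Williams. 1991. *Probability with Martingales*. Cambridge University Press.

[14] H. Xiong, L. Zhao, Y. Liang, and W. Zhang. 2020. Finite-time analysis for double Q-learning. In *Advances in Neural Information Processing Systems* 33.
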